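# Geometric Ergodicity of the Majorize-Minimize Metropolis–Hastings Algorithm Without Gradient Truncation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Majorize-Minimize adapted Metropolis–Hastings (3MH) algorithm is a Langevin sampler preconditioned by the curvature of a quadratic majorant. Marnissi et al. proved its geometric ergodicity for a truncated gradient, a super-exponential target and a metric with uniformly bounded spectrum. We remove these three restrictions for half-quadratic posteriors sampled with their exact, unregularized metric. If $u\dot\psi(u)$ is nondecreasing for each potential $\psi$, the untruncated chain is geometrically ergodic for every proper posterior and every stepsize $\varepsilon\in[5/3,2[$. If the potentials also have power or logarithmic growth, we determine the stepsizes in $]0,2[$ that give geometric ergodicity, up to at most two critical values. All of them do for a Gaussian likelihood with a Student-t prior, whatever the observation matrix. For half-quadratic posteriors with Gaussian tails in every direction, all these stepsizes work as well, and $\varepsilon=\sqrt2$ gives uniform ergodicity. A strongly log-concave example shows that the truncation cannot in general be dropped for the regularized or diagonal metrics.**

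***Index Terms*—MCMC methods, Majorization-Minimization, geometric ergodicity, heavy tails, over-relaxation**

## I. Introduction

Consider the recovery of a signal $x\in\mathbb R^n$ from noisy observations $z$ of $Hx$. Many Bayesian models for this task have a posterior density $\pi\propto e^{-\mathcal J}$ with

$$\mathcal J(x)=\sum_{s=0}^S\psi_s(\|V_sx-c_s\|).\tag{1}$$

A Gaussian likelihood corresponds to $\psi_0(u)=u^2/2$, $V_0=H$ and $c_0=z$. The other terms describe the prior.

Marnissi, Chouzenoux, Benazza-Benyahia and Pesquet [1] proposed to sample such laws with the 3MH algorithm. Its proposal is a Majorize-Minimize (MM) step with stepsize $\varepsilon\in\,]0,\sqrt2]$, perturbed by Gaussian noise shaped by the curvature matrix $Q(x)$ of the majorant. Their main result [1, Thm. IV.1] gives geometric ergodicity under three conditions:

- the gradient is replaced by $d\,\nabla\mathcal J/\max(d,\|\nabla\mathcal J\|)$ with $d<\infty$;
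- $\pi$ is super-exponential and satisfies a curvature condition;
- the spectrum of $Q(x)$ stays in a compact subset of $]0,\infty[$.

The sampler defined in [1, Algorithm 1] has no truncation, so the theorem does not apply to it. Moreover, the Student-t posterior studied in [1] is heavy-tailed when $H$ is not injective, and [1, Remark IV.2] anticipates a loss of geometric ergodicity for such tails.

We analyze the untruncated sampler for half-quadratic models (1) with their exact metric, and allow $\varepsilon\in\,]0,2[$. Our results are as follows.

1. If each $u\dot\psi_s(u)$ is nondecreasing, every $\varepsilon\in[5/3,2[$ gives geometric ergodicity for **every proper posterior** (Theorem IV.1).
2. If the potentials also have power or logarithmic growth, one exponent decides which stepsizes give geometric ergodicity, except at no more than two critical values (Theorem IV.2).
3. Whenever the sufficient conditions of [1, Prop. IV.1] hold, every stepsize gives geometric ergodicity, and $\varepsilon=\sqrt2$ gives **uniform** ergodicity (Theorem IV.3).
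4. For the regularized and diagonal metrics of [1], the statement of [1, Thm. IV.1] becomes false when $d=\infty$ (Proposition IV.4).

The theorem of [1] is not tied to the form (1) or to one metric, while ours are. The last item shows that some restriction of this kind is needed once the truncation is removed.

Section II reviews earlier work, and Section III specifies the model and the sampler. Section IV contains the convergence results, which Section V applies to two recovery problems. Section VI concludes, and the longer proofs are in the appendices.

## II. Problem statement and related work

### A. Langevin samplers

Truncated drifts go back to Roberts and Tweedie [2]. They make the proposal comparable to a random walk, so that the analysis of Jarner and Hansen [3] can be adapted, as in [4] and [1]. Without truncation, the difficulty is to control the acceptance probability in the tails. For a constant metric, Durmus and Moulines [5] do so for small steps and potentials that are convex at infinity. Spectral gap bounds for strongly log-concave targets were recently obtained in [6] and, with randomized steps, in [7].

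The closest result for a variable metric is that of Roy and Zhang [8]. They assume a uniformly bounded spectrum, a rejection probability bounded away from one, and an inward drift, and they verify these conditions for a binomial mixed model. Our metric may degenerate at infinity, and we determine when the rejection condition holds.

### B. Heavy tails

With a bounded drift and a bounded spectrum, geometric ergodicity forces $\pi$ to have an exponential moment [8, Thm. 3]. Livingstone [9] showed that a growing proposal variance lifts this obstruction for one-dimensional random walks. Other remedies transform the state space [10]–[12] or run a Gibbs sampler on latent scales [13]. We know of no earlier result for an untruncated variable-metric Langevin sampler on the class (1), where Gaussian and polynomial tails can coexist along different subspaces.

## III. The sampling algorithm

### A. Half-quadratic framework

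Throughout, $\pi$ is proper and every $V_s$ is nonzero. Properness implies $\bigcap_s\ker V_s=\{0\}$. The following standing hypothesis restates [1, Assumption III.1(ii)–(iv)], with constant potentials discarded.

**Assumption III.1.** *Each $\psi_s$ is continuously differentiable on $[0,\infty[$, with $\dot\psi_s(u)=u\,\omega_s(u)$. The function $\omega_s$ is continuous, nonnegative and nonincreasing, and $\omega_s(0)>0$.*

Set

$$\varphi_s(u)=u\dot\psi_s(u)=u^2\omega_s(u),\qquad \alpha_s=\lim_{u\to\infty}\omega_s(u),\qquad A=\sum_s\alpha_sV_s^\top V_s .$$

Each theorem uses one of the next two assumptions.

**Assumption III.2.** *Each $\varphi_s$ is nondecreasing.*

**Assumption III.3.** *$A$ is positive definite.*

Assumption III.2 holds for the Gaussian, Huber and Student-t potentials, and for $(u^2+\delta)^{p/2}$ with $\delta>0$ and $0<p\le2$. Assumption III.3 holds in both cases of [1, Prop. IV.1], and it allows bounded $\ell_2$–$\ell_0$ penalties.

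Write $u_s(x)=\|V_sx-c_s\|$ and $a_s(x)=\omega_s(u_s(x))$. The *exact metric* is

$$Q(x)=\sum_s a_s(x)V_s^\top V_s,\qquad A\preceq Q(x)\preceq\bar Q:=\sum_s\omega_s(0)V_s^\top V_s .\tag{2}$$

For a Gaussian likelihood, this is the matrix $\mathbf Q_1$ of [1, Eq. (17)] with $\mu=1$ and $\zeta=0$. It is positive definite under either of the two assumptions. Moreover,

$$\nabla\mathcal J(x)=Q(x)\big(x-\hat x(x)\big),\qquad \hat x(x)=Q(x)^{-1}\sum_sa_s(x)V_s^\top c_s .$$

The next lemma is a classical property of weighted least squares [14].

**Lemma III.1.** *The map $\hat x$ is bounded.*

*Proof.* Stack the $V_s$ into a matrix $V$ and the $c_s$ into a vector $c$. For a set $I$ of $n$ rows, let $V_I,c_I$ be the corresponding blocks and $a_I$ the product of the weights of these rows. Cramer's rule and the Cauchy–Binet formula give

$$\hat x=\frac{\sum_Ia_I(\det V_I)^2\,V_I^{-1}c_I}{\sum_Ia_I(\det V_I)^2},$$

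where the sums run over invertible $V_I$. Thus $\hat x$ lies in the convex hull of a fixed finite set. □

### B. The untruncated sampler

Let $h=\varepsilon^2/2\in\,]0,2[$, $r=1-h$ and $\rho=|r|$. From the state $x$, the algorithm draws $\xi\sim\mathcal N(0,I_n)$ and proposes

$$Y=m(x)+\sqrt{2h}\,Q(x)^{-1/2}\xi,\qquad m(x)=x-hQ(x)^{-1}\nabla\mathcal J(x)=rx+h\hat x(x).\tag{3}$$

Let $q(x,\cdot)$ be the density of $Y$. The proposal is accepted with probability $\min(1,e^{R(x,Y)})$, where $e^{R(x,y)}=\pi(y)q(y,x)/(\pi(x)q(x,y))$. Explicitly,

$$R(x,Y)=\mathcal J(x)-\mathcal J(Y)+\frac12\log\frac{\det Q(Y)}{\det Q(x)}-\frac{\|x-m(Y)\|^2_{Q(Y)}}{4h}+\frac{\|\xi\|^2}2 .\tag{4}$$

Here $\|v\|_Q^2=v^\top Qv$. We denote the transition kernel by $P$.

By Lemma III.1, the mean $m(x)$ is a homothety up to a bounded term. Our analysis rests on this fact. The range $h>1$ is an over-relaxation, which is standard in half-quadratic optimization [15] and in Gaussian simulation [16]. Weighted least squares proposals also appear in [17].

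## IV. Convergence analysis

The chain is *geometrically ergodic* if $\|P^t(x,\cdot)-\pi\|_{\rm TV}\le C(x)\kappa^t$ for some $\kappa<1$ and $\pi$-almost every $x$, with $C(x)<\infty$. Our positive results give the following stronger property, in which $\bar q=\sup q<\infty$.

**(G)** *There is $\kappa\in\,]0,1[$ such that $P$ has norm at most $\kappa$ on the centered functions of $L^2(\pi)$, and for all $x$ and $t\ge1$,*

$$\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\kappa^t+t\kappa^{t-1}\sqrt{\bar q/\pi(x)} .$$

Constants $c,C>0$ may depend on the model, on $h$ and on previously fixed parameters. They never depend on the state $x$ or on the test function $f$. The symbol $\asymp$ denotes two-sided bounds with such constants.

### A. Auxiliary results

Put $k(x,y)=\min\{\pi(x)q(x,y),\pi(y)q(y,x)\}$, let $\|f\|_\pi$ be the $L^2(\pi)$ norm, and set

$$\mathcal E(f)=\tfrac12\iint(f(x)-f(y))^2k(x,y)\,dx\,dy .$$

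The first proposition collects standard tools. Part (i) follows the Lyapunov–Poincaré method of [18], [19], and part (iii) comes from [20].

**Proposition IV.1.** *Run 3MH with any continuous positive definite metric that is bounded above.*

(i) *Property (G) holds if there are a ball $\mathcal B$ and a constant $C$ such that*
$$\int_{\mathcal B^c}f^2d\pi\le C\mathcal E(f)+\tfrac12\|f\|_\pi^2\qquad(f\in L^2(\pi)).\tag{5}$$

(ii) *Let $\delta_0\in\,]0,1]$. If $\mathbb P\big(R(x,Y)\ge\log(8/\delta_0)\big)\ge\delta_0$ for all $x$ in a Borel set $\Omega$, then*
$$\int_\Omega f^2d\pi\le(4/\delta_0)\,\mathcal E(f)+\tfrac14\|f\|_\pi^2 .$$

(iii) *If $R(x_j,Y)\to-\infty$ in probability along some sequence $(x_j)$, the chain is not geometrically ergodic.*

*Proof.* See Appendix A. □

We divide the state space according to the size of

$$W(x)=\sum_s\varphi_s(\|V_sx\|).$$

The sublevel sets of $W$ are unbounded when $\pi$ has polynomial tails along a subspace. The next result handles these sets using only the properness of $\pi$.

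**Proposition IV.2.** *Under Assumption III.2, for all $h\in\,]0,2[$ and $W_0>0$, there are a ball $\mathcal B$ and a constant $C$ such that*

$$\int_{\{W\le W_0\}\setminus\mathcal B}f^2d\pi\le C\mathcal E(f)+\tfrac14\|f\|_\pi^2\qquad(f\in L^2(\pi)).$$

*Proof.* See Appendix B. □

Where $W$ is large, the Hastings ratio has a deterministic leading term. For $h\neq1$, define

$$D(x)=\sum_sD_s(\|V_sx\|),\qquad D_s(u)=\psi_s(u)-\psi_s(\rho u)-\frac{h(2-h)^2}{4}\,u^2\omega_s(\rho u).$$

**Proposition IV.3.** *Under Assumption III.2, if $h\ne1$, then for every $\eta>0$ there is $C$ such that, for all $x$,*

$$\mathbb P\Big(|R(x,Y)-D(x)|>C\big(1+\sqrt{W(x)}\big)\Big)\le\eta .$$

*Proof.* See Appendix C. □

The sign of $D$ will be read from the functions

$$G_p(h)=\frac{\rho^{-p}-1}{p}-\frac{h(2-h)^2}{4\rho^2},\qquad p\in[0,2],\ h\ne1,$$

where the first term is $\log(1/\rho)$ for $p=0$. Note that $G_p(h)$ is continuous and increasing in $p$.

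**Lemma IV.1.** *The function $G_2$ is positive. For $p\in[0,2[$, there are $h_p^-\in[0,1[$ and $h_p^+\in\,]1,2[$ such that*

- *$G_p>0$ on $]0,h_p^-[\,\cup\,]h_p^+,2[$;*
- *$G_p<0$ on $]h_p^-,h_p^+[\,\setminus\{1\}$.*

*Moreover, $h_p^-=0$ if and only if $p\le1$, and $h_0^+<25/18$.*

*Proof.* Put $\theta=\log(1/\rho)>0$. On each side of $h=1$, $G_p$ tends to $0$ as $\theta\to0$, and

$$e^{-p\theta}\partial_\theta G_p=\begin{cases}1-\frac14\big(2e^{(2-p)\theta}+e^{(1-p)\theta}+e^{-(1+p)\theta}\big),&h<1,\\[2pt]1-\frac14e^{(2-p)\theta}\big(2-e^{-\theta}-e^{-3\theta}\big),&h>1.\end{cases}$$

Both expressions are positive when $p=2$. When $p<2$, both tend to $-\infty$, and so does $G_p$. The first is strictly concave and vanishes at $0$ with slope $p-1$. The second decreases strictly from $1$. This gives the stated signs. Finally, $G_0(25/18)=\log(18/7)-3025/3528>0$. □

Numerically, $h_0^+\approx1.37$.

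### B. Main results

**Theorem IV.1.** *Let Assumptions III.1 and III.2 hold, let $\pi$ be proper, and let $h\in\,]0,2[\,\setminus\{1\}$. Consider the untruncated 3MH chain with the exact metric.*

(i) *If $W$ is bounded, or if $D(x)/\sqrt{W(x)}\to+\infty$ as $W(x)\to\infty$, then (G) holds.*

(ii) *If $D/\sqrt W\to-\infty$ along a sequence on which $W\to\infty$, the chain is not geometrically ergodic.*

(iii) *If $h>h_0^+$, and in particular if $\varepsilon\in[5/3,2[$, then (G) holds with no further assumption.*

*Proof.* (i) Apply Proposition IV.3 with $\eta=1/2$. For $W_0$ large, $\mathbb P(R(x,Y)\ge\log16)\ge1/2$ on the possibly empty set $\{W>W_0\}$. Adding the inequalities of Propositions IV.1(ii) and IV.2 gives (5).

(ii) By Proposition IV.3, $R\to-\infty$ in probability along the sequence. Proposition IV.1(iii) applies.

(iii) Since $\varphi_s$ is nondecreasing,

$$\psi_s(u)-\psi_s(\rho u)=\int_{\rho u}^u\varphi_s(v)\frac{dv}v\ge\varphi_s(\rho u)\log(1/\rho).$$

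Hence $D_s(u)\ge G_0(h)\varphi_s(\rho u)$. Now $G_0(h)>0$, and $\varphi_s(\rho u)\ge\rho^2\varphi_s(u)$ because $\omega_s$ is nonincreasing. Thus $D\ge\rho^2G_0(h)W$, and (i) applies. □

The criterion becomes explicit for the usual potentials. Suppose that

$$\varphi_s(u)/u^{p_s}\to\gamma_s\in\,]0,\infty[\quad(u\to\infty),\qquad p_s\in[0,2].\tag{6}$$

Thus $p_s=0$ for a Student-t potential, $p_s=1$ for a smoothed $\ell_1$ norm, and $p_s=2$ for a quadratic one. Call an exponent $p$ *active* if

$$\bigcap_{p_s\ge p}\ker V_s\ \ne\ \bigcap_{p_s>p}\ker V_s ,$$

where an empty intersection is $\mathbb R^n$. Let $p_*$ be the smallest positive active exponent, with $p_*=2$ if there is none.

**Theorem IV.2.** *Let Assumptions III.1 and III.2 and condition (6) hold, and let $\pi$ be proper. Consider the untruncated 3MH chain with the exact metric.*

(i) *If $p_*=2$, then (G) holds for every $h\in\,]0,2[$.*

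(ii) *If $p_*<2$, then (G) holds for $h\in\,]0,h_{p_*}^-[\,\cup\,]h_{p_*}^+,2[$, and the chain is not geometrically ergodic for $h\in\,]h_{p_*}^-,h_{p_*}^+[$.*

*Proof.* The case $h=1$ is treated in Appendix D, so let $h\neq1$. If $p_s=0$, then $\varphi_s$ and $D_s$ are bounded. If $p_s>0$, then (6) gives

$$D_s(u)/\varphi_s(u)\to\rho^{p_s}G_{p_s}(h)\qquad(u\to\infty).$$

Suppose that $p_s>0$ is inactive. By downward induction on the exponents, $V_s$ vanishes on the common kernel of the $V_j$ whose exponents $p_j>p_s$ are active. Therefore $\|V_sx\|\le C\sum_j\|V_jx\|$, with the sum over those $j$. The contribution of $s$ to $W$ and to $D$ is then $o(W)$ as $W\to\infty$.

If $G_{p_*}(h)>0$, then $G_p(h)>0$ for every positive active $p$. Hence $D\ge cW-C$, and Theorem IV.1(i) applies.

If $G_{p_*}(h)<0$, choose a vector

$$e\in\bigcap_{p_s>p_*}\ker V_s\setminus\bigcap_{p_s\ge p_*}\ker V_s .\tag{7}$$

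Along $x=\tau e$ with $\tau\to\infty$, we have $W\asymp\tau^{p_*}$ and $D/W\to\rho^{p_*}G_{p_*}(h)<0$. Theorem IV.1(ii) applies, and Lemma IV.1 completes the proof. □

**Remark IV.1.** The threshold in Theorem IV.1(iii) cannot be lowered. If $h<h_0^+$, then $h\in\,]h_p^-,h_p^+[$ for all small $p>0$. The chain for $\mathcal J(x)=(1+x^2)^{p/2}$ on $\mathbb R$ is then not geometrically ergodic.

### C. Gaussian tails and other metrics

We now turn to the setting in which [1] verifies its hypotheses. Assumption III.2 is not needed here.

**Theorem IV.3.** *Let Assumptions III.1 and III.3 hold. The untruncated 3MH chain with the exact metric satisfies (G) for every $h\in\,]0,2[$. For $h=1$ it is uniformly ergodic:*

$$\sup_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\kappa^t\quad\text{for some }\kappa<1 .$$

*Property (G) also holds for every $h\in\,]0,2[$ with any constant metric $M\succeq A$, such as $\mathbf Q_2$ of [1].*

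*Proof.* See Appendix E. □

The remaining metrics of [1] behave differently.

**Proposition IV.4.** *Let $n=2$, $H^\top H=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and $\mathcal J(x)=\frac12\|Hx\|^2+\sqrt{1+x_1^2}$. Use either the metric $\mathbf Q_1$ of [1] with $\mu=1$ and $\zeta>0$, or its diagonal metric $\mathbf Q_3$. Then the hypotheses of [1, Thm. IV.1] on the target and the metric hold, but the untruncated chain is not geometrically ergodic for any sufficiently small $h$.*

*Proof.* See Appendix E. □

## V. Application examples

We apply the theorems to the two priors used in [1], with fixed hyperparameters and Gaussian noise.

### A. Sparse deconvolution with a Student-t prior

Here $\varphi_s(u)=(\nu+1)u^2/(\nu\gamma^2+u^2)$ for $s\ge1$. The only exponents are $0$ and $2$, so $p_*=2$. By Theorem IV.2, the untruncated chain with the exact metric is geometrically ergodic for all $H$, all $\nu>0$ and all $\varepsilon\in\,]0,2[$. This covers the non-injective case, for which [1] has no guarantee.

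In that case $\pi$ decays only polynomially along $\ker H$. By [8, Thm. 3], the truncated chain with $\zeta>0$ is then not geometrically ergodic. The degeneracy of the exact metric is therefore what makes the geometric rate possible.

### B. Imaging with exponential power priors

Take $\psi_s(u)=\frac12(u^2+\delta)^\beta$ for $s\geq1$, with $\delta>0$ and $0<\beta\le1$. For denoising, $H$ is injective and Theorem IV.3 applies.

Now let $H$ be non-injective and $\beta=1/2$, with a proper posterior. Then $p_*=1$. For $h>1$, the equation $G_1(h)=0$ reduces to $\rho^2+4\rho=1$, so $h_1^+=\sqrt5-1$. Geometric ergodicity fails on the whole range $\varepsilon\in\,]0,\sqrt2]$ considered in [1], and it holds for $2\sqrt5-2<\varepsilon^2<4$.

## VI. Conclusion

With the exact half-quadratic metric and nondecreasing $u\dot\psi_s(u)$, an over-relaxed 3MH sampler is geometrically ergodic for every proper posterior, with no truncation. Under (6), smaller stepsizes are governed by the exponent $p_*$.

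We have not decided the critical values $h=h_{p_*}^\pm$, and the rates are not explicit in the dimension. Our results should therefore not be read as advice on tuning $\varepsilon$ for efficiency in the bulk of a high-dimensional posterior.

## Appendix A: Proof of Proposition IV.1

(i) By continuity and positivity, $k(x,y)\ge c\,\pi(x)\pi(y)$ on $\mathcal B\times\mathcal B$. If $\bar f$ is the $\pi$-average of $f$ over $\mathcal B$, it follows that $\int_{\mathcal B}(f-\bar f)^2d\pi\le C\mathcal E(f)$. Applying (5) to $f-\bar f$ gives

$$\operatorname{Var}_\pi(f)\le C\mathcal E(f)=C\langle f,(I-P)f\rangle_\pi .$$

Next, let $\mathcal E^+(f)=\frac12\iint(f(x)+f(y))^2k(x,y)\,dx\,dy$, which is at most $\langle f,(I+P)f\rangle_\pi$. We have $\mathcal E(|f|)\le\mathcal E^+(f)$ and

$$\iint_{\mathcal B^2}(f(x)+f(y))^2\,d\pi\,d\pi\ge2\pi(\mathcal B)\int_{\mathcal B}f^2d\pi .$$

Applying (5) to $|f|$ gives $\|f\|_\pi^2\le C\langle f,(I+P)f\rangle_\pi$. Since $P$ is self-adjoint, its norm on centered functions is at most some $\kappa\in\,]0,1[$.

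The rejection probability $b(x)=P(x,\{x\})$ is continuous, by dominated convergence. For any ball $U$,

$$\int_Ub\,d\pi\le\langle1_U,P1_U\rangle_\pi\le\pi(U)^2+\kappa\pi(U).$$

Shrinking $U$ shows that $b\le\kappa$ everywhere. The measure $\mu_x=P(x,\cdot)-b(x)\delta_x$ has mass $1-b(x)$, and its density with respect to $\pi$ is $k(x,y)/(\pi(x)\pi(y))\le\bar q/\pi(x)$. This density has squared $L^2(\pi)$ norm at most $\bar q/\pi(x)$. Conditioning on the first acceptance gives

$$P^t(x,\cdot)-\pi=b(x)^t(\delta_x-\pi)+\sum_{j=0}^{t-1}b(x)^j\big(\mu_x-(1-b(x))\pi\big)P^{t-1-j},$$

and (G) follows.

(ii) On the set $\{R\ge\log(8/\delta_0)\}$, we have $\pi(x)q(x,y)=k(x,y)\le(\delta_0/8)\pi(y)q(y,x)$. Integrate the inequality $f(x)^2\le2(f(x)-f(y))^2+2f(y)^2$ against $k$ over this set. This gives

$$\delta_0\int_\Omega f^2d\pi\le4\mathcal E(f)+\frac{\delta_0}4\|f\|_\pi^2 .$$

(iii) We have $b(x_j)\to1$, so $\operatorname{ess\,sup}b=1$ by continuity. By [20, Thm. 5.1], an irreducible chain whose invariant law is not a point mass, and for which $\operatorname{ess\,sup}P(x,\{x\})=1$, is not geometrically ergodic. □

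## Appendix B: Proof of Proposition IV.2

*Step 1: local comparisons.* Write $w_s=w_s(x)=\|V_sx\|$. Assumptions III.1 and III.2 give

$$1\le\omega_s(u)/\omega_s(u')\le(u'/u)^2\qquad(0<u\le u').\tag{8}$$

Since $\omega_s(u)\asymp\omega_s(1+u)$, it follows that $\omega_s(u)\asymp\omega_s(u')$ whenever $1+u\asymp1+u'$. In particular,

$$a_s(x)\asymp\omega_s(w_s),\qquad\|x\|^2_{Q(x)}\asymp W(x).$$

Using $\varphi_s(1+u)\ge\varphi_s(1)$, we also obtain, for every vector $v$,

$$\|V_sv\|\le a_s(x)^{-1/2}\|v\|_{Q(x)},\qquad a_s(x)^{-1/2}\le C(1+w_s).\tag{9}$$

Write $y\sim x$ when $1+w_s(y)\asymp1+w_s(x)$ for all $s$. In that case $Q(y)\asymp Q(x)$ and $1+W(y)\asymp1+W(x)$. The mean value theorem also gives $|\mathcal J(y)-\mathcal J(x)|\le C(1+W(x))$.

Suppose that $W(x)\le W_0$, $y\sim x$ and $y'\sim x$. Then $\pi(y)\asymp\pi(y')\asymp\pi(x)$. The vectors $y$ and $y'$ have bounded $Q(x)$-norm. So do $m(y)$ and $m(y')$, by Lemma III.1 and (2). Hence

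$$k(y',y)\ge c\,\pi(x)\sqrt{\det Q(x)} .\tag{10}$$

*Step 2: a consequence of properness.* Let $\beta_s=\lim_{u\to\infty}\varphi_s(u)\in\,]0,\infty]$. Consider the sets $I\subsetneq\{0,\dots,S\}$ that contain every $s$ with $\beta_s=\infty$. For such a set, put

$$E_I=\bigcap_{s\in I}\ker V_s,\qquad\beta_I=\sum_{s\notin I}\beta_s ,$$

and let $\Pi_I$ be the orthogonal projector onto $E_I$. For $s\notin I$ we have $\psi_s(u)\le\beta_s\log(1+u)+C$. Thus $\pi(x)\ge c(1+\|\Pi_Ix\|)^{-\beta_I}$ on the tube $\{\|x-\Pi_Ix\|\le1\}$. Integrability forces

$$\beta_I>\dim E_I\qquad\text{whenever }E_I\ne\{0\}.$$

Let $K=2^{S+4}$. Fix $\lambda\in\,]0,1[$ such that $\lambda^{\dim E_I-\beta_I}\ge2K$ for all these $I$. Define

$$T_Ix=x-(1-\lambda)\Pi_Ix,\qquad\text{so that}\quad\det T_I=\lambda^{\dim E_I}.$$

*Step 3: separation of scales.* For $L>1$, let

$$\Omega_I=\Big\{x:\ W(x)\le W_0,\ \ \min_{s\notin I}w_s\ge L\max\big(1,\max_{s\in I}w_s\big)\Big\}.$$

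Choose $\tau\ge1$ such that $W(x)\le W_0$ implies $w_s\le\tau$ whenever $\beta_s=\infty$. Suppose that $W(x)\le W_0$ and $\max_sw_s>\tau L^{S+2}$. One of the $S+2$ intervals $]\tau L^j,\tau L^{j+1}]$, $0\le j\le S+1$, contains no $w_s$. Then $x\in\Omega_I$ for $I=\{s:w_s\le\tau L^j\}$. The sets $\Omega_I$ therefore cover $\{W\le W_0\}$ outside a ball $\mathcal B$.

For $x\in\Omega_I$, we have $\|x-\Pi_Ix\|\le C\max_{s\in I}w_s$, and $x=\Pi_Ix$ if $I$ is empty. Hence

$$\|V_s(x-\Pi_Ix)\|\le Cw_s/L\qquad(s\notin I),$$

with $C$ independent of $L$. For large $L$, this shows that $\Omega_I$ is empty unless $E_I\neq\{0\}$.

The map $T_I$ leaves $V_sx$ unchanged for $s\in I$. For $s\notin I$, as $L\to\infty$ and uniformly on $\Omega_I$, we have $u_s(x)\to\infty$ and $u_s(T_Ix)/u_s(x)\to\lambda$. Since $\dot\psi_s(u)=\varphi_s(u)/u$, we get

$$\mathcal J(x)-\mathcal J(T_Ix)\to\beta_I\log(1/\lambda).$$

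Fix $L$ so large that $T_Ix\sim x$ and $\pi(T_Ix)\det T_I\ge K\pi(x)$ on every $\Omega_I$. A change of variables then gives

$$\int_{\Omega_I}f(T_Ix)^2\pi(x)\,dx\le\|f\|_\pi^2/K .\tag{11}$$

*Step 4: comparison with the chain.* By (9), for a small fixed $\delta$, every $y$ in the ellipsoid $U_x=\{y:\|y-x\|_{Q(x)}\le\delta\}$ satisfies $y\sim x$. The volume of $U_x$ is $c/\sqrt{\det Q(x)}$. Let $x\in\Omega_I$ and $x'=T_Ix$. Average the inequality

$$(f(x)-f(x'))^2\le2(f(x)-f(y))^2+2(f(x')-f(y))^2$$

over $y\in U_x$, and use (10) with $y'=x$ and with $y'=x'$. This yields

$$\pi(x)(f(x)-f(x'))^2\le C\int\Big[(f(x)-f(y))^2k(x,y)+(f(x')-f(y))^2k(x',y)\Big]dy .$$

Integrate over $\Omega_I$, changing variables in the second term. With (11), we obtain

$$\int_{\Omega_I}f^2d\pi\le C\mathcal E(f)+2\|f\|_\pi^2/K .$$

There are at most $2^{S+1}$ sets $I$, and summing over them proves the claim. □

## Appendix C: Proof of Proposition IV.3

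Write $\tilde u_s=u_s(Y)$. By (3),

$$V_sY-c_s=rV_sx+e_s,\qquad e_s=hV_s\hat x(x)-c_s+\sqrt{2h}\,V_sQ(x)^{-1/2}\xi .$$

Choose $\ell$ with $\mathbb P(\|\xi\|>\ell)\le\eta/2$. On $\{\|\xi\|\le\ell\}$, Lemma III.1 and (9) give

$$|\tilde u_s-\rho w_s|\le\|e_s\|\le C\omega_s(w_s)^{-1/2}\le C(1+w_s).\tag{12}$$

We also need a lower bound on $\tilde u_s$. There is a constant $\bar w\ge1$ such that the mean of $V_sY-c_s$ has norm at least $\rho w_s/2$ whenever $w_s\ge\bar w$. Project this Gaussian vector on the direction of its mean. A univariate Gaussian density is at most $1/a$ at distance at least $a$ from its mean, whatever its variance. For $\delta\le\rho/4$ and $w_s\ge\bar w$, we therefore have

$$\mathbb P(\tilde u_s\le\delta w_s)\le8\delta/\rho .$$

This bound is trivial if the variance is zero. Take $\delta$ small. With probability at least $1-\eta$, we then have $\|\xi\|\le\ell$, and $\tilde u_s>\delta w_s$ for all $s$ with $w_s\ge\bar w$. We work on this event, on which $Y\sim x$.

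The mean value theorem and (12) give

$$|\psi_s(u_s(x))-\psi_s(w_s)|+|\psi_s(\tilde u_s)-\psi_s(\rho w_s)|\le C(1+w_s)\omega_s(w_s)^{1/2}\le C\big(1+\sqrt{\varphi_s(w_s)}\big).$$

By (8), $0\le\omega_s(u)-\omega_s(u')\le2\omega_s(u)(u'-u)/u'$ for $0<u\le u'$. Together with (12), this gives

$$w_s^2\,|\omega_s(\tilde u_s)-\omega_s(\rho w_s)|\le C\big(1+\sqrt{\varphi_s(w_s)}\big)$$

when $w_s\ge\bar w$. The same bound is immediate when $w_s<\bar w$. Finally,

$$x-m(Y)=(1-r^2)x-rh\hat x(x)-h\hat x(Y)-r\sqrt{2h}\,Q(x)^{-1/2}\xi .$$

The last three terms have bounded $Q(Y)$-norm, and $1-r^2=h(2-h)$. Therefore

$$\|x-m(Y)\|_{Q(Y)}^2=h^2(2-h)^2\sum_sw_s^2\,\omega_s(\rho w_s)+O\big(1+\sqrt{W(x)}\big).$$

The determinant term and $\|\xi\|^2$ in (4) are bounded, which completes the proof. □

## Appendix D: Proof of Theorem IV.2 for $h=1$

Here $m=\hat x$ is bounded. We keep the notation $w_s$ and $\tilde u_s$.

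*Case $p=p_*<2$.* Take $x=\tau e$ with $e$ as in (7), and choose $s$ with $p_s=p$ and $V_se\ne0$. Fix $\ell$ and let $\tau\to\infty$. On $\{\|\xi\|\le\ell\}$, (9) gives $\tilde u_s\le C\tau^{1-p/2}$, so $a_s(Y)\ge c\tau^{-(2-p)^2/2}$. Thus

$$\|x-m(Y)\|^2_{Q(Y)}\ge c\,\tau^{2p-p^2/2}.$$

On the other hand, $\mathcal J(x)-\inf\mathcal J=O(\tau^p)$. The determinant term in (4) is at most $O(\log\tau)$, because $Q(Y)\preceq\bar Q$ and $Q(x)\succeq c\tau^{-2}I_n$. Since $2p-p^2/2>p$ and $\ell$ is arbitrary, $R\to-\infty$ in probability. Proposition IV.1(iii) applies.

*Case $p_*=2$.* No exponent in $]0,2[$ is active, so $V_s$ vanishes on $\ker A$ whenever $p_s>0$. Hence $w_s\le C\|x\|_A$ for these $s$, and

$$W(x)+\|x\|_{Q(x)}^2\le C(1+\|x\|_A^2).$$

Let $\sigma_s$ be the spectral norm of $V_sQ(x)^{-1/2}$. Then $\sigma_s\ge c$ and $w_s\le\sigma_s\|x\|_{Q(x)}$.

For every $L\ge1$, there are $\ell,\delta_0>0$, independent of $x$, such that the event

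$$\mathcal F=\{\|\xi\|\le\ell,\ \ \tilde u_s\ge L\sigma_s\text{ for all }s\}$$

has probability at least $\delta_0$. To see this, first let $\xi$ have law $\mathcal N(0,\Lambda^2I_n)$ with $\Lambda=4(S+1)L$. Projection on a leading singular direction gives $\mathbb P(\tilde u_s<L\sigma_s)\le L/\Lambda$. So $\mathcal F$ has probability at least $1/2$ under this law when $\ell$ is large. On $\{\|\xi\|\le\ell\}$, the standard Gaussian density is at least a constant times that of $\mathcal N(0,\Lambda^2I_n)$, which proves the assertion.

On $\mathcal F$, we have $\omega_s(\tilde u_s)\le\omega_s(cL)$, which tends to $\alpha_s$ as $L\to\infty$. If $p_s=0$, we also have $\omega_s(\tilde u_s)w_s^2\le\gamma_s\|x\|^2_{Q(x)}/L^2$. We can therefore fix $L$ so that, on $\mathcal F$,

$$\|x\|^2_{Q(Y)}\le\tfrac32\|x\|_A^2+1 .$$

By (9), $\tilde u_s\le C(1+w_s)$ on $\mathcal F$. This implies $Q(Y)\succeq cQ(x)$, and also $\psi_s(\tilde u_s)\le\psi_s(u_s(x))+C$ when $p_s=0$. When $p_s>0$, the bound $Q(x)\succeq A$ gives $\sigma_s\le C$, so $\tilde u_s\le C$. Since $\psi_s(u)\ge\psi_s(0)+\alpha_su^2/2$, we obtain

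$$\mathcal J(x)-\mathcal J(Y)\ge\tfrac12\|x\|_A^2-C\|x\|_A-C .$$

Substituting in (4) gives $R\ge\frac18\|x\|_A^2-C\|x\|_A-C$ on $\mathcal F$. This exceeds $\log(8/\delta_0)$ once $W(x)$ is large. Propositions IV.1(ii) and IV.2 now give (5). □

## Appendix E: Proofs of Theorem IV.3 and Proposition IV.4

Under Assumption III.3, as $\|x\|\to\infty$,

$$\mathcal J(x)=\tfrac12\|x\|_A^2+o(\|x\|^2),\qquad\nabla\mathcal J(x)=Ax+o(\|x\|),\qquad Q(x)x=Ax+o(\|x\|).$$

Run the untruncated sampler with a continuous metric $M(x)$ whose spectrum stays in a compact subset of $]0,\infty[$. Put $v=M(x)^{-1}Ax$ and $B=M(x)-hA$. Uniformly for bounded $\xi$, we have $Y=x-hv+o(\|x\|)$, and hence

$$\mathcal J(x)-\mathcal J(Y)=h\|v\|^2_{M(x)}-\tfrac{h^2}2\|v\|_A^2+o(\|x\|^2),$$

$$x-m(Y)=hM(Y)^{-1}(M(Y)+B)v+o(\|x\|).$$

We have the identity

$$\|(M(Y)+B)v\|^2_{M(Y)^{-1}}=4v^\top Bv+\|(M(Y)-B)v\|^2_{M(Y)^{-1}} .$$

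With it, (4) becomes

$$R=\frac{h^2}2\|v\|_A^2-\frac h4\big\|\big(M(Y)-M(x)+hA\big)v\big\|^2_{M(Y)^{-1}}+o(\|x\|^2).\tag{13}$$

*Proof of Theorem IV.3.* If $M$ is constant, then $(M(Y)-M(x))v=0$. If $M=Q$ and $h\ne1$, then $v=x+o(\|x\|)$ and $Y=rx+O(1)$. Both $Q(Y)v$ and $Q(x)v$ then equal $Ax+o(\|x\|)$. In either case $M(Y)\succeq A$, and (13) gives

$$R\ge\tfrac14h^2(2-h)\|v\|_A^2+o(\|x\|^2)\to+\infty .$$

Proposition IV.1(ii), applied to the complement of a large ball, gives (5).

Now let $M=Q$ and $h=1$. Choose a vector outside every $\ker V_s$. On a unit ball $U$ centered at a large multiple of this vector, $Q(y)\preceq\frac32A$. The proposal mean is bounded and $A\preceq Q\preceq\bar Q$, so $q(x,y)\ge c$ for all $x$ and all $y\in U$. For these $x$ and $y$, we also have

$$\frac{\pi(y)q(y,x)}{\pi(x)}\ge c\exp\Big(\mathcal J(x)-\tfrac14\|x-\hat x(y)\|_{Q(y)}^2\Big)\ge c\exp\Big(\tfrac18\|x\|_A^2-C\|x\|\Big).$$

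The right-hand side is bounded below, so $P(x,dy)\ge c\,1_U(y)\,dy$ for all $x$. This is Doeblin's condition, which gives uniform ergodicity. The same bound shows that $R(x,y)\to+\infty$ uniformly in $y\in U$ as $\|x\|\to\infty$. Property (G) follows from Proposition IV.1. □

*Proof of Proposition IV.4.* Here $A=H^\top H$, and the target is super-exponential in the sense of [1] by [1, Prop. IV.1]. Let $e_1,e_2$ be the canonical basis. Both metrics have the form

$$M(x)=M_0+(1+x_1^2)^{-1/2}e_1e_1^\top ,$$

where $M_0=A+\zeta I_2$, or $M_0$ is diagonal and positive definite. Their spectra therefore stay in a compact subset of $]0,\infty[$.

At $x=\tau e_2$, we have $v=\tau v_0$ with $v_0=M_1^{-1}Ae_2$ and $M_1=M_0+e_1e_1^\top$. The first coordinate $v_{0,1}$ equals $\zeta/\det M_1$ in the first case and $1/(M_1)_{11}$ in the second. It is nonzero in both. Hence $|Y_1|\to\infty$ and $M(Y)\to M_0$ as $\tau\to\infty$, uniformly for bounded $\xi$. By (13),

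$$\frac{R}{\tau^2}\to\frac h4\Big(2h\|v_0\|_A^2-\|hAv_0-v_{0,1}e_1\|^2_{M_0^{-1}}\Big).$$

This limit is negative for all small $h$, and Proposition IV.1(iii) applies. □
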